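# The Cost of Efficiency in Likelihood-based Local Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local estimator improves an auxiliary estimate by using finitely many values of a likelihood or Empirical Likelihood (EL) ratio. This paper determines how many values are needed. With $d$ parameters, efficiency takes exactly the $d(d+3)/2$ values of Le Cam's construction. With $\tau d$ values and $d$ large, we find in closed form the smallest fraction of the auxiliary estimator's excess risk that can remain under a Gaussian prior on the information matrix. An explicit estimator approaches this bound arbitrarily closely. As a consequence, the worst-case cost of leaving a fraction $\epsilon$ is of order $d\sqrt\kappa\log(1/\epsilon)$ in high dimension, where $\kappa\ge2$ is the condition number. The lower bounds hold for adaptive, randomized procedures that observe arbitrary linear functionals of the quadratic log-likelihood without error.

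## 1 Introduction

An economic model often identifies its parameter $\theta_0\in\mathbb R^d$ through a moment restriction $\mathbb E[m(X,\theta_0)]=0$. Empirical Likelihood (Owen, 1990; Qin and Lawless, 1994) turns the restriction into the log-likelihood
$$
\ell_n(\theta)=-\max_\lambda\sum_{i=1}^n\log\{1+\lambda^Tm(X_i,\theta)\}.
$$
Each value of $\ell_n$ requires its own optimization over the dual parameter $\lambda$. When $m$ is not differentiable, there is also no gradient to guide the search over $\theta$.

Gao (2014) responds by adapting a construction of Le Cam (see Le Cam and Yang, 2000). One starts at a $\sqrt n$-consistent auxiliary estimate, evaluates the likelihood ratio at $d(d+3)/2$ nearby points, and moves to the maximum of the interpolating quadratic. The case for this estimator is computational, so one wants to know whether its cost is necessary. With 100 parameters it uses 5150 values, at points fixed in advance, to produce 100 numbers. Choosing each point in the light of earlier values might be expected to save most of them.

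This paper makes two contributions. The first is to show that, for full efficiency, no value can be saved. Even the efficient estimation of a single coordinate takes more than $d(d+1)/2$ values.

The second is to find what a smaller budget can buy. Under a Gaussian prior on information matrices with spectrum in $[1,\kappa]$, the smallest fraction of excess risk left by $\tau d$ evaluations tends, as $d\to\infty$, to
$$
\psi_\kappa(\tau)=P(U_1+\dots+U_M>\tau).\tag{1.1}
$$
Here the $U_i$ are uniform on $[0,1]$, all variables are independent, and
$$
P(M=t)=(1-\rho^2)\rho^{2(t-1)}\quad(t\ge1),\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$
The bound is attained in the limit by a form of the successive over-relaxation of Young (1954). It also determines the worst-case cost up to an asymptotic factor of two.

Econometric work on this question gives sufficient conditions. Robinson (1988) and Andrews (2002) count Newton steps, and Hong, Mahajan and Nekipelov (2015) study numerical derivatives. In optimization, Cartis, Gould and Toint (2012) and Nesterov and Spokoiny (2017) give upper bounds for derivative-free methods. The closest precedent for our first result is Rabin (1972), who showed that solving a general linear system takes about $d^2/2$ scalar products of its rows with chosen vectors. The closest precedents for the second are the lower bounds for gradient methods that begin with Nemirovsky and Yudin (1983). Section 3.3 explains why these do not give the cost of function values.

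Section 2 defines the estimators and their risk. Section 3 states the lower bounds, Section 4 constructs the optimal estimator, and Section 5 concludes. The appendices contain all proofs.

## 2 Empirical Likelihood and Its Evaluations

Let $\theta_n^*$ be the auxiliary estimate, and let $\ell_n$ be the log-EL or another criterion on the same scale. The local log-likelihood ratio is
$$
\Lambda_n(h)=\ell_n(\theta_n^*+n^{-1/2}h)-\ell_n(\theta_n^*).
$$
Local estimation rests on the following representation.

**Condition 1.** There are a positive definite matrix $K$ and a tight sequence $S_n$ such that, for every $c<\infty$,
$$
\sup_{|h|\le c}\left|\Lambda_n(h)-h^TS_n+\tfrac12h^TKh\right|\to0\quad\text{in probability.}
$$

The representation does not need a differentiable $m$; see Parente and Smith (2011) for EL with nonsmooth moments. Put $\hat\theta_n=\theta_n^*+n^{-1/2}K^{-1}S_n$. We call a coordinate of an estimator $T_n$ *efficient* if that coordinate of $\sqrt n(T_n-\hat\theta_n)$ tends to zero in probability. For regular estimators in regular models this is the usual notion, by the convolution theorem.

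**Definition.** A *rule with $N$ evaluations* chooses points $h_1,\dots,h_N$ in turn, receives $\Lambda_n(h_j)$ after each choice, and returns $\hat h$. Each choice, and $\hat h$, is a Borel function of the earlier answers and of an independent random seed. The rule may depend on $n$. Its estimator is $T_n=\theta_n^*+n^{-1/2}\hat h$.

A rule sees the model only through the criterion, as a derivative-free optimizer does. Its other computations are unrestricted.

All lower bounds will be proved in one family of overidentified *Gaussian models*. For positive definite $K$, let
$$
X=(X^{(1)},X^{(2)})\sim\mathcal N\big((K^{1/2}\theta_0,0),I_{2d}\big),\qquad m(X,\theta)=(X^{(1)}-K^{1/2}\theta,\ X^{(2)}).
$$
The auxiliary estimate is the inefficient moment estimator $\theta_n^*=K^{-1/2}\bar X^{(1)}-K^{-1}\bar X^{(2)}$. Write
$$
S=\sqrt n\,\bar X^{(2)}\sim\mathcal N(0,I_d),\qquad f(h)=h^TS-\tfrac12h^TKh,\qquad h^*=K^{-1}S .
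$$

**Proposition 1.** *In the Gaussian models the following hold.*

*(i) For the Gaussian likelihood and for the optimally weighted GMM criterion, $\Lambda_n=f$ exactly. Every rule then satisfies*
$$
n\,\mathbb E|T_n-\theta_0|^2=\operatorname{tr}K^{-1}+\mathbb E|\hat h-h^*|^2 .
$$

*(ii) For EL, $\sup_{|h|\le\log n}|\Lambda_n(h)-f(h)|=o_p(n^{-1/3})$.*

We state the lower bounds for $\Lambda_n=f$. By (ii), a routine that computes EL on $|h|\le\log n$ to tolerance $n^{-1/3}$ may return $f$, with probability tending to one. Our proofs bound probabilities or bounded losses. They therefore apply, as $n\to\infty$, to every local EL estimator that must work at this tolerance.

The excess risk of $\theta_n^*$ over the efficiency bound $\operatorname{tr}K^{-1}$ is $\operatorname{tr}K^{-2}$. The fraction of it that a rule leaves is
$$
e(K)=\mathbb E|\hat h-h^*|^2\big/\operatorname{tr}K^{-2}.
$$
For $\kappa>1$, let $\mathcal K_\kappa$ be the set of symmetric matrices with spectrum in $[1,\kappa]$. Let $N^*(d,\kappa,\epsilon)$ be the least $N$ for which some rule has $e(K)\le\epsilon$ throughout $\mathcal K_\kappa$.

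A *linear rule* is defined like a rule, except that each evaluation may be any linear functional of $(S,K)$. Examples are a value of $f$, a directional derivative at any point, and an entry of the Hessian. Every rule is a linear rule.

## 3 Gaussian Models and Lower Bounds

### 3.1 The Cost of Full Efficiency

Let $e_1,\dots,e_d$ be the unit vectors. The construction of Le Cam and Gao sets
$$
\hat K_{ij}=\Lambda_n(e_i)+\Lambda_n(e_j)-\Lambda_n(e_i+e_j),\qquad \hat S_i=\Lambda_n(e_i)+\tfrac12\hat K_{ii},\qquad \hat h=\hat K^{-1}\hat S .
$$
It uses $d(d+3)/2$ evaluations. It is exact for quadratics, and hence efficient under Condition 1.

**Theorem 1.** *Let $1\le d_1\le d$ and $N<d(d+1)/2+d_1$. Take any sequence of linear rules with $N$ evaluations. The set of $K$ for which the first $d_1$ coordinates of $T_n$ are efficient in the Gaussian model has Lebesgue measure zero. In particular, $d(d+3)/2$ is the exact number of evaluations needed for efficiency under Condition 1.*

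*Remark 1.* For linear rules the count is exact for every $d_1$: read $K$, and then read $e_i^TK^{-1}S$ for $i\le d_1$. Treating a parameter as a nuisance therefore saves at most one evaluation.

### 3.2 The Cost of Partial Efficiency

Let $W$ be a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2/d$ on the diagonal and $1/d$ off it. Put
$$
K=\frac{\kappa+1}2I+aW,\qquad a=\frac{\kappa-1}{4+2d^{-1/3}}.\tag{3.1}
$$
Then $K\in\mathcal K_\kappa$ exactly when $\|W\|\le2+d^{-1/3}$, an event whose probability tends to one. Let $\pi_d$ be the law of $K$ given this event.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For $\kappa>1$ and $d\ge2$, every linear rule with $N=\tau d$ evaluations satisfies*
$$
\int e(K)\,\pi_d(dK)\ \ge\ \psi_\kappa(\tau)-C\{\kappa(1+\tau)\}^Cd^{-1/4}.
$$

*Remark 2.* Formula (1.1) has a simple reading. The correction $h^*$ is a sum of asymptotically orthogonal layers. Layer $t$ involves $t-1$ multiplications by $W$ and carries the share $P(M=t)$ of the excess risk. To pass new knowledge to the next layer, a rule must measure $d$ coordinates, one at a time. Each layer thus adds a delay that is, at best, uniform between $0$ and $d$ evaluations.

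**Corollary 1.** *There is an absolute constant $C$ such that, for $0<\epsilon<1/4$ and $d\ge(\kappa/\epsilon)^C$,*
$$
\frac d2\cdot\frac{\log(1/(4\epsilon))}{\log\rho^{-2}}\ \le\ N^*(d,\kappa,\epsilon)\ \le\ (d+1)\left\lceil\frac{\log(4/\epsilon)}{\log\rho^{-2}}\right\rceil .
$$
*The upper bound holds for every $d$.*

Since $\log\rho^{-2}\sim4/\sqrt\kappa$, the two bounds are about $\frac18$ and $\frac14$ of $d\sqrt\kappa\log(1/\epsilon)$ when $\kappa$ and $1/\epsilon$ are large. The next result covers the accuracies between Corollary 1 and Theorem 1.

**Theorem 3.** *For each $\kappa>1$ there are $c\in(0,1)$ and $d_0$ such that, for $d\ge d_0$ and $N\le d^2/512$, every linear rule with $N$ evaluations has $\int e\,d\pi_d\ge c^{1+N/d}$. Consequently, for all $d\ge d_0$ and $0<\epsilon\le c^2$,*
$$
N^*(d,\kappa,\epsilon)\asymp d\min\{d,\log(1/\epsilon)\},
$$
*with constants that depend only on $\kappa$.*

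### 3.3 Comparison with Other Bounds

Lower bounds for quadratics usually count gradients or matrix-vector products. See Nemirovsky and Yudin (1983) for deterministic methods. Simchowitz (2018) and Braverman, Hazan, Simchowitz and Woodworth (2020) treat randomized methods, using random matrix priors as we do. Applied to function values, these bounds lack the factor $d$, because they credit each call with $d$ numbers.

The derivative-free bounds of Shamir (2013) and of Duchi, Jordan, Wainwright and Wibisono (2015) do grow with $d$, but they rely on fresh noise in the evaluations. A likelihood computed from one sample has no such noise. Kacham and Woodruff (2023) allow general linear measurements of a matrix, also with noise, and bound the number of adaptive rounds. Bounds built from non-quadratic functions do not apply under Condition 1.

Corollary 1 shows that the order $d\sqrt\kappa\log(1/\epsilon)$ obtained by Nesterov and Spokoiny (2017) for smooth strongly convex functions cannot be improved in high dimension, even on quadratics. We know of no earlier lower bound of this order for exact values of a quadratic, and of no earlier exact risk curve such as (1.1).

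## 4 Local Estimation

Put $r=4/(\sqrt\kappa+1)^2$, and fix integers $p,k\ge1$.

**Definition.** The *over-relaxed local estimator* is computed as follows.

Step 1. Split the coordinates into $p$ blocks whose sizes differ by at most one. The blocks will be visited cyclically. Set $h_j=0$ for $j\le0$.

Step 2. At stage $j$, evaluate $\Lambda_n$ at $h_{j-1}$, and at $h_{j-1}+d^{-1/2}e_i$ for each $i$ in the current block. Let $\nabla_j$ be the vector of difference quotients, with zeros outside the block.

Step 3. Update
$$
h_j=h_{j-1}+r\nabla_j+\frac{\rho^2}p(h_{j-p}-h_{j-p-1}).\tag{4.1}
$$

Step 4. After stages $j=1,\dots,k$, report $T_n=\theta_n^*+n^{-1/2}h_k$.

The estimator uses at most $k(\lceil d/p\rceil+1)$ evaluations and forms no matrix. Under Condition 1, replacing $\Lambda_n$ by its quadratic representation changes $h_k$ by $o_p(1)$, by induction on the stages. No differentiability of $m$ is needed.

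**Theorem 4.** *For fixed $\kappa$, $p$ and $k$, the over-relaxed estimator satisfies*
$$
\lim_{d\to\infty}\int e\,d\pi_d=P(\lceil pU_1\rceil+\dots+\lceil pU_M\rceil>k).\tag{4.2}
$$
*Consequently, for every $\tau>0$,*
$$
\lim_{d\to\infty}\ \inf\int e\,d\pi_d=\psi_\kappa(\tau),
$$
*whether the infimum is over rules or over linear rules with $\lfloor\tau d\rfloor$ evaluations.*

*Remark 3.* For $p=1$, (4.1) is the heavy ball method of Polyak (1964), and (4.2) equals $\rho^{2k}$. Scieur and Pedregosa (2020) study its average-case optimality among gradient methods. As $p$ grows the momentum term disappears, and (4.1) becomes over-relaxation with Young's parameter $1+\rho^2$. Theorem 4 says that under $\pi_d$ no use of linear information does better, at any budget proportional to $d$.

*Remark 4.* It is therefore wasteful to complete a numerical gradient before moving. For $\kappa=9$, the formulas give the following remaining fractions of excess risk.

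| Evaluations | $d$ | $2d$ | $3d$ |
|---|---|---|---|
| Full gradients ($p=1$) | 0.2500 | 0.0625 | 0.0156 |
| Optimal ($\psi_9$) | 0.1479 | 0.0169 | 0.0017 |

## 5 Conclusion

Le Cam's construction uses the fewest likelihood values that can give an efficient estimator. If a small fraction of the excess risk may remain, the cost is linear in $d$, and under the Gaussian prior over-relaxation gives the exact trade-off.

The results have limits. They concern estimators that work through the criterion; an estimator that sees the whole vector of sample moments receives many numbers per evaluation. For EL itself they are proved for local evaluations with a vanishing tolerance. We have not closed the factor of two in the worst case, and the sharp dependence on $\kappa$ is proved only when $d$ exceeds a power of $\kappa/\epsilon$.

## Appendix A. Proof of Theorems

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices. Give $\mathcal H=\mathbb R^d\oplus\mathbb S$ the inner product
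$$
\langle(g,B),(S,K)\rangle=g^TS+\tfrac12\operatorname{tr}BK .
$$
Write $v\odot t=vt^T+tv^T$. For $x\in\mathbb R^d$ define $L_x(g,B)=g-Bx$, so that $L_x(S,K)=\nabla f(x)$. Then
$$
L_x^*v=(v,-v\odot x),\qquad L_xL_x^*=(1+|x|^2)I+xx^T.\tag{A.1}
$$
Singular values $\sigma_1\ge\sigma_2\ge\cdots$ obey Weyl's inequality $\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B)$.

Fix the seed of a linear rule and apply the rule to a standard Gaussian vector $Z\in\mathcal H$. It observes $\zeta_j=\langle u_j,Z\rangle$, where $u_j=(g_j,B_j)$ depends on the earlier answers. If $N\le\dim\mathcal H$, we may take the $u_j$ orthonormal, by Gram–Schmidt and by replacing redundant evaluations with new ones. In particular $\|B_j\|_F^2\le2$.

Let $\mathcal F_j$ be generated by the first $j$ answers, with conditional probability $P_j$ and expectation $\mathbb E_j$. Let $Q_j=\operatorname{span}(u_1,\dots,u_j)$, and let $\Pi_j^\perp$ be the projection on $Q_j^\perp$. By induction, $\zeta_j$ is standard normal and independent of $\mathcal F_{j-1}$, and given $\mathcal F_j$ the vector $\Pi_j^\perp Z$ is standard Gaussian on $Q_j^\perp$.

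### Proof of Theorem 1

For $q=(S,K)$ with $K\succ0$, put $x=x(q)=K^{-1}S$ and $\mathcal G_x=L_x^*\mathbb R^d$. The derivative of $x$ in the direction $\dot q$ is $K^{-1}L_x\dot q$.

In the following lemma, a fixed subspace $Q_0$ of functionals is known at the start, and $Q_j=Q_{j-1}+\mathbb Ru_j$. Redundant evaluations are allowed. Put
$$
\mathcal D_j=\{v\in\mathbb R^d:L_x^*v\in Q_j\}.
$$

**Lemma 1.** *Let $q$ have a density on a translate of $Q_0^\perp$. Almost surely on the event $\{K\succ0,\ \mathcal D_0=\{0\}\}$,*
$$
(0,v\odot t)\in Q_N+\mathcal G_x\quad\text{for all }v\in\mathcal D_N,\ t\in\mathbb R^d .
$$

*Proof.* By absolute continuity we may take $q$ standard Gaussian on the translate. Given $\mathcal F_{j-1}$, the space $Q_j$ is fixed and $q$ has a density on the affine space $q+Q_{j-1}^\perp$. On that space $q'\mapsto\Pi_j^\perp L^*_{x(q')}$ is a rational matrix function. Almost surely its rank is maximal at $q$, and hence constant near $q$. Its kernel, which equals $\mathcal D_j$ at $q$, then varies smoothly.

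Take $v\in\mathcal D_j$ and $\dot q\in Q_{j-1}^\perp$. There is a smooth curve $v(s)$ with $v(0)=v$ and $L^*_{x(q+s\dot q)}v(s)\in Q_j$. Differentiation at $s=0$ gives
$$
L_x^*\dot v-(0,v\odot K^{-1}L_x\dot q)\in Q_j .
$$
By the definition of $\mathcal D_{j-1}$, we have $L_xQ_{j-1}^\perp=\mathcal D_{j-1}^\perp$. Therefore
$$
(0,v\odot t)\in Q_j+\mathcal G_x\quad\text{whenever }v\in\mathcal D_j\text{ and }Kt\perp\mathcal D_{j-1}.\tag{A.2}
$$

The spaces $\mathcal D_j$ increase from $\{0\}$ by at most one dimension per step. Choose a $K$-orthogonal basis $v_1,\dots,v_d$ such that each $\mathcal D_j$ is spanned by an initial segment. If $v_i$ enters at step $j$, then (A.2) covers $v_i\odot v_l$ for all $l\ge i$. The products with $l<i$ were covered when $v_l$ entered. ∎

*Exact recovery is impossible.* Let $q$ be standard Gaussian on $\mathcal H$, and let $Q_0=\{0\}$. Suppose that, with positive probability, $K\succ0$ and a rule returns $x_1,\dots,x_{d_1}$ exactly. The statements below hold almost surely on this event.

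These coordinates are rational functions on $q+Q_N^\perp$ and are constant on a set of positive measure. Their derivatives along $Q_N^\perp$ therefore vanish, which says that $K^{-1}e_i\in\mathcal D_N$ for $i\le d_1$. Thus $\dim\mathcal D_N\ge d_1$ and $w:=K^{-1}e_1\in\mathcal D_N$.

The map $(g,B)\mapsto B+g\odot x$ has kernel $\mathcal G_x$. Let $C_j$ be the image of $u_j$, and let $\mathcal P$ be the image of $Q_N$. Then
$$
N\ge\dim Q_N=\dim\mathcal P+\dim\mathcal D_N,\tag{A.3}
$$
and Lemma 1 gives $w\odot t\in\mathcal P$ for all $t$.

We now use the lemma a second time. Since $q\perp\mathcal G_x$, the answers are $\langle u_j,q\rangle=\frac12\operatorname{tr}C_jK$. So, for fixed $x$, the $C_j$ form an adaptive linear rule applied to $K$. Given $K\succ0$ and $x$, the matrix $K$ has a density, because $(S,K)\mapsto(x,K)$ is a diffeomorphism.

Apply Lemma 1 to this rule, with $q^\circ=(e_1,K)$ and $Q_0^\circ=\mathbb R^d\oplus\{0\}$. Here $x(q^\circ)=w\ne0$, so $\mathcal D_0^\circ=\{0\}$. Also
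$$
Q_N^\circ=\mathbb R^d\oplus\mathcal P,\qquad \mathcal D_N^\circ=\{t:w\odot t\in\mathcal P\}.
$$
On our event $\mathcal D_N^\circ=\mathbb R^d$, so $\mathcal G_w\subset Q_N^\circ$, and the lemma gives $\mathcal P=\mathbb S$. By (A.3), $N\ge d(d+1)/2+d_1$, a contradiction.

*Passage to the limit.* Fix a compact set $\mathcal C\subset\{K\succ0\}$. For $b\in\mathbb R^{d_1}$ and $\delta\ge0$, let $\mathcal C_{b,\delta}$ be the set of $q\in\mathcal C$ for which $(x_1,\dots,x_{d_1})$ is within $\delta$ of $b$. We may confine $b$ to a fixed closed ball. As functions of $\delta$, the orthonormal vectors and the answers, define
$$
V_N=\max_bP\Big(\sum_{i\le N}\zeta_iu_i+\Pi_N^\perp Z\in\mathcal C_{b,\delta}\Big),\qquad V_{j-1}=\max_{u_j}\int V_j\,d\mathcal N(0,1)(\zeta_j).
$$
The set $\{(q,b,\delta):q\in\mathcal C_{b,\delta}\}$ is closed. By Fatou's lemma and compactness, each $V_j$ is jointly upper semicontinuous. The maxima are attained by Borel selections (Bertsekas and Shreve, 1978, Proposition 7.33).

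Hence $V_0(\delta)$ is the largest success probability of any linear rule, and some rule attains it. We have shown that $V_0(0)=0$. By semicontinuity, $V_0(\delta)\to0$ as $\delta\to0$.

Suppose that the first $d_1$ coordinates were efficient for all $K$ in a set $\mathcal A$ of positive measure. Choose $\mathcal C$ with $P(q\in\mathcal C,K\in\mathcal A)>0$. By dominated convergence, $V_0(\delta)$ is at least this probability for every $\delta>0$. This is a contradiction. ∎

### Proof of Theorem 2

In this proof $O(\cdot)$ hides a factor $C\{\kappa(1+\tau)\}^C$ with $C$ absolute. We may assume $N\le\dim\mathcal H$, since otherwise the bound is trivial. We use the unconditioned law (3.1). Then $Z=(S,\sqrt d\,W)$ is standard Gaussian in $\mathcal H$, and a linear rule for $(S,K)$ is a linear rule for $Z$.

*Step 1: a Lipschitz version of the target.* Let
$$
\mathcal E=\{\|W\|<2+d^{-1/3},\ |S|<2\sqrt d\}.
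$$
The bound $P(\lambda_{\max}(W)\ge2+t)\le e^{-dt^2/4}$ (Davidson and Szarek, 2001) and Gaussian concentration give $P(\mathcal E^c)\le3\exp(-d^{1/3}/4)$.

Put $\varphi(\lambda)=1/\max(\lambda,1)$ and $R=\varphi(K)$. Let $\bar s$ be the projection of $S/\sqrt d$ on the ball of radius $2$, and put $x=R\bar s$. Then $0\preceq R\preceq I$ and $|x|\le2$. On $\mathcal E$ we have $x=h^*/\sqrt d$ and
$$
\partial_ux=d^{-1/2}RL_{ax}u\qquad(u\in\mathcal H).\tag{A.4}
$$
Expansion in eigenvectors shows that $\|\varphi(K)-\varphi(K')\|_F\le\|K-K'\|_F$. Since $1+2\sqrt2a\le\kappa$, both $x$ and $R$ are $\kappa d^{-1/2}$-Lipschitz functions of $Z$, with the Frobenius norm for $R$. Also $\|L_{ax}\|\le\kappa$.

For any $\kappa d^{-1/2}$-Lipschitz function $\Phi$ with values in a Euclidean space, the Gaussian Poincaré inequality gives
$$
\operatorname{Cov}(\Phi\mid\mathcal F_j)\preceq\frac{\kappa^2}dI,\qquad
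\mathbb E|\mathbb E_j\Phi-\mathbb E_{j-1}\Phi|^2\le\mathbb E|\mathbb E_j\partial_{u_j}\Phi|^2\le\frac{\kappa^2}d.\tag{A.5}
$$
For the first bound, apply it on $Q_j^\perp$. For the second, apply it in the variable $\zeta_j$, given $\mathcal F_{j-1}$.

The expected spectral distribution of $W$ is within $Cd^{-1/2}$ of the semicircle law in Kolmogorov distance (Bai and Silverstein, 2010, Theorem 8.2). At $z=\rho+1/\rho=2(\kappa+1)/(\kappa-1)$, the semicircle means of $(z+w)^{-1}$ and $(z+w)^{-2}$ are $\rho$ and $\rho^2/(1-\rho^2)$. Put $\nu=r^2/(1-\rho^2)$, and note that $r(\kappa-1)/4=\rho$. Orthogonal invariance and the Poincaré inequality then give $\mathbb ER=r_dI$ and
$$
|r_d-r|+\mathbb E|d^{-1}\operatorname{tr}R^2-\nu|+\big|\mathbb E|x|^2-\nu\big|=O(d^{-1/3}).\tag{A.6}
$$
We shall also use $ra\le\rho$, $1-\rho^2\ge\kappa^{-1/2}$ and $\nu\ge\kappa^{-2}$.

*Step 2: an evaluation acts only on the known part of $x$.* Let $\mu_j=\mathbb E_jx$ and $F_j=\mathbb E|\mu_j|^2$. By symmetry $\mu_0=0$. For $j\le k\le N$ put
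$$
y_j=L_{ax}u_j,\qquad y_{j,k}=L_{a\mu_k}u_j .
$$
The matrix $B_j$ is $\mathcal F_k$-measurable and $\|B_j\|_F^2\le2$. Hence (A.5) gives
$$
\mathbb E|y_j-y_{j,k}|^2=a^2\,\mathbb E\operatorname{tr}\{B_j\operatorname{Cov}(x\mid\mathcal F_k)B_j\}=O(d^{-1}).\tag{A.7}
$$

*Step 3: the gain from each evaluation.* Let $Y_k$ be the $d\times k$ matrix with columns $y_1,\dots,y_k$. We claim that
$$
F_k\le r^2d^{-1}\,\mathbb E\|Y_k\|_F^2+O(d^{-1/4}).\tag{A.8}
$$
Martingale increments are orthogonal, so (A.5) gives $F_k\le\sum_{j\le k}\mathbb E|\mathbb E_j\partial_{u_j}x|^2$.

Use (A.4), replace $y_j$ by the $\mathcal F_j$-measurable vector $y_{j,j}$, take the conditional expectation, and change back to $y_j$. By (A.7) and the bound on $P(\mathcal E^c)$,
$$
\sqrt d\,\mathbb E_j\partial_{u_j}x=r_dy_j+A_jy_j+O_{L^2}(d^{-1/2}),\qquad A_j=\mathbb E_jR-r_dI .
$$
By (A.5), the martingale $A_j$ satisfies $\mathbb E\|A_j-A_i\|_F^2\le\kappa^2(j-i)/d$ for $i\le j$, and $A_0=0$.

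Let $b=\lceil\sqrt d\rceil$, and split the indices into runs $i<j\le i+b$, the last possibly shorter. The $u_j$ are orthonormal, so on every sample path
$$
\sum_j|A_iy_j|^2\le\|A_iL_{ax}\|_F^2\le\kappa^2\|A_i\|_F^2 .
$$
The expectation of the right side is at most $\kappa^4\tau$. Within a run, $\mathbb E|(A_j-A_i)y_j|^2\le\kappa^4b/d$. There are at most $N/b+1$ runs. Hence
$$
d^{-1}\sum_{j\le k}\mathbb E|A_jy_j|^2=O(d^{-1/2}).
$$
The triangle inequality in $L^2$ and (A.6) now prove (A.8).

*Step 4: the delay.* Fix $0\le i<k$ and put $l=k-i$. Write $Y_l=\tilde Y_l+\Delta_l$, where $\tilde Y_l$ has columns $y_{j,l}$. By (A.7), $\mathbb E\|\Delta_l\|_F^2=O(1)$. The matrix $\tilde Y_l$ is $L_{a\mu_l}$ composed with an isometry, so (A.1) gives $\sigma_2(\tilde Y_l)^2\le1+a^2|\mu_l|^2$.

The matrix $Y_k$ has only $i$ more columns than $Y_l$. Weyl's inequality therefore gives
$$
\sigma_{i+b+1}(Y_k)\le\sigma_{b+1}(Y_l)\le(1+a^2|\mu_l|^2)^{1/2}+b^{-1/2}\|\Delta_l\|_F .
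$$
Thus $\mathbb E\,\sigma_{i+b+1}(Y_k)^2\le1+a^2F_{k-i}+O(d^{-1/4})$.

The first $b$ singular values of $Y_k$ are at most $\kappa$, and at most $\min(d,k)$ singular values are nonzero. Sum their squares, use $F_l\le F_{l-1}+\kappa^2/d$, and substitute in (A.8). For all $k\le N$ we obtain
$$
F_k\le\frac1d\sum_{i=1}^{\min(d,k)}(r^2+\rho^2F_{k-i})+\delta,\qquad\delta=O(d^{-1/4}).\tag{A.9}
$$

Conditioning on the first summand shows that $\nu P(\lceil dU_1\rceil+\dots+\lceil dU_M\rceil\le k)$ satisfies (A.9) with equality when $\delta=0$. By induction on $k$, $F_k$ exceeds this solution by at most $\delta/(1-\rho^2)$. Since $\lceil dU_i\rceil\ge dU_i$,
$$
F_N\le\nu\{1-\psi_\kappa(\tau)\}+O(d^{-1/4}).
$$

*Step 5: the risk.* Let $\hat x$ be the projection of $\hat h/\sqrt d$ on the ball of radius $2$. It is $\mathcal F_N$-measurable, so
$$
\mathbb E|\hat x-x|^2\ge\mathbb E|x|^2-F_N\ge\nu\psi_\kappa(\tau)-O(d^{-1/4}).
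$$
On $\mathcal E$ the projection does not increase the error, and $d^{-1}\operatorname{tr}R^2\ge\kappa^{-2}$. Using $|\hat x-x|\le4$ and (A.6),
$$
\int e\,d\pi_d\ \ge\ \mathbb E\left[1_{\mathcal E}\frac{|\hat x-x|^2}{d^{-1}\operatorname{tr}R^2}\right]\ \ge\ \psi_\kappa(\tau)-O(d^{-1/4}).
$$
The bound is uniform in the seed, so it holds for randomized rules. ∎

### Proof of Theorem 3

Keep $Z$ and $\mathcal E$ from the last proof, and now put $x=K^{-1}S/\sqrt d$ whenever $K\succ0$. Constants $C$ depend only on $\kappa$, and $d$ is large. Let $k=\lfloor d/8\rfloor\ge d/16$. For $\xi\in\mathbb R^d$ define
$$
\sigma_i^j(\xi)=\sigma_i(L_{a\xi}\Pi_j^\perp),\qquad G(\xi)=K(x-\xi)=d^{-1/2}L_{a\xi}Z-\tfrac{\kappa+1}2\xi .
$$
By (A.1) and Weyl's inequality,
$$
\sigma_k^0(\xi)\ge1,\qquad\sigma_k^{j'}(\xi)\ge\sigma_{2k}^j(\xi)\quad(j\le j'\le j+k).\tag{A.10}
$$
We shall show that $\sigma^j_{2k}(x)$ inherits a lower bound on $\sigma_k^j(x)$ up to a constant factor. Then (A.10) can be iterated.

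*Step 1: comparison of balls.* If $\sigma_k^j(\xi)\ge s$ and $0<t\le s$, then
$$
P_j(\mathcal E,|x-\xi|\le t)\le(Ct/s)^kP_j(K\succ0,|x-\xi|\le Cs).\tag{A.11}
$$
To prove this, choose a $k$-dimensional subspace $\mathcal V\subset Q_j^\perp$ on which $|L_{a\xi}w|\ge s|w|$. Condition also on the component of $Z$ orthogonal to $\mathcal V$. What remains has the standard Gaussian law $\gamma$ on $\mathcal V$, with density $\phi$. Put $\mathcal O=\{w\in\mathcal V:|L_{a\xi}w|\le\sqrt d\}$.

Suppose the section of the left event contains a point $z_0$. On that event $|G(\xi)|\le\kappa t$, so the section lies in $z_0+2\kappa t\,\mathcal O$.

Put $c_0=1/(2\kappa)$. Each $w\in c_0s\,\mathcal O$ has $|w|\le c_0\sqrt d$. Adding it changes $K$ by at most $\sqrt2ac_0\le1/2$ in norm, and $G(\xi)$ by at most $c_0s$. So $z_0+c_0s\,\mathcal O$ lies in the section of the right event.

For a symmetric set $\mathcal A$,
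$$
\gamma(z_0+\mathcal A)=\phi(z_0)\int_{\mathcal A}\cosh\langle z_0,w\rangle\, e^{-|w|^2/2}dw .
$$
If $\lambda=c_0s/(2\kappa t)\ge1$, rescaling this integral gives
$$
\gamma(z_0+c_0s\,\mathcal O)\ge\lambda^ke^{-c_0^2d/2}\,\gamma(z_0+2\kappa t\,\mathcal O).
$$
This proves (A.11). If $\lambda<1$, (A.11) is trivial for large $C$.

*Step 2: the exceptional set is thin.* Fix $j\le N$, $s>0$ and a small constant $\eta$. Given $\mathcal F_j$, let
$$
\mathcal B=\{\xi:|\xi|\le2,\ \sigma_k^j(\xi)\ge s,\ \sigma_{2k}^j(\xi)<\eta s\},\qquad t=4\eta s/a .
$$
Take $\xi_1,\xi_2\in\mathcal B$ whose difference $\xi=\xi_1-\xi_2$ has length at least $t$. There is a subspace of dimension at least $d-4k\ge d/2$ on which $|\Pi_j^\perp L^*_{a\xi_i}v|\le\eta s|v|$ for both $i=1,2$.

For a unit vector $v$ in this subspace, subtraction gives $|\Pi_j^\perp(0,v\odot\xi)|\le|\xi|/2$. Since $|(0,v\odot\xi)|^2=|\xi|^2+(v^T\xi)^2$, the projection on $Q_j$ satisfies
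$$
\sum_{i\le j}(v^TB_i\xi)^2\ge\tfrac34|\xi|^2 .
$$
Summing over an orthonormal basis of the subspace yields
$$
\xi^T\Sigma\xi\ge\tfrac38d|\xi|^2,\qquad\Sigma=\sum_{i\le j}B_i^2 .
$$

Bessel's inequality gives $\Sigma\preceq(d+1)I$, and $\operatorname{tr}\Sigma\le2N$. Let $\Pi$ project on the eigenvectors of $\Sigma$ with eigenvalues above $d/8$. Its rank is at most $16N/d\le k/2$, and the last display implies $|\Pi\xi|^2\ge|\xi|^2/8$.

Now take a maximal $t$-separated subset of $\mathcal B$. By a volume bound in the range of $\Pi$, any ball of radius $Cs$ contains at most $(C's/t)^{k/2}$ of its points. Summing (A.11) over the subset gives
$$
P_j(\mathcal E,x\in\mathcal B)\le(Ct/s)^k(C's/t)^{k/2}\le e^{-d},\tag{A.12}
$$
provided that $\eta=\eta(\kappa)$ is small enough.

*Step 3: iteration.* Apply (A.12) with $j=lk$ and $s=\eta^l$, for $0\le l<\lceil N/k\rceil$, and use (A.10). Outside a set of probability $de^{-d}$, the event $\mathcal E$ implies
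$$
\sigma_k^N(x)\ge s_N:=\eta^{\lceil N/k\rceil}.
$$
Put $\hat x=\hat h/\sqrt d$. The function $\sigma_k^N$ is $\sqrt2a$-Lipschitz. So, for small $\eta$, the further event $|\hat x-x|\le\eta s_N$ forces $\sigma_k^N(\hat x)\ge s_N/2$. By (A.11) at $\xi=\hat x$, these events occur together with probability at most $(2C\eta)^k\le e^{-d}$.

Hence, with probability at least $1/2$, $\mathcal E$ holds and $|\hat h-h^*|^2\ge d\eta^2s_N^2$. On $\mathcal E$ we have $\operatorname{tr}K^{-2}\le d$, which proves the first assertion. The lower bound on $N^*$ follows at once. The upper bound comes from Corollary 1 and Le Cam's construction. ∎

### Proof of Theorem 4

In this proof $\Pi_j$ denotes the projection on block $j$, with indices read modulo $p$. Each difference quotient differs from the partial derivative by at most $\kappa d^{-1/2}/2$. This changes $h_k$ by a vector of bounded length, and $e(K)$ by $o(1)$. We may therefore take $\nabla_j=\Pi_j(S-Kh_{j-1})$.

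Then $h_k=AS$, where $A$ is a fixed noncommutative polynomial in $K,\Pi_1,\dots,\Pi_p$. Thus $e(K)=\|A-K^{-1}\|_F^2/\operatorname{tr}K^{-2}$.

*The limit model.* The matrix $W$ is asymptotically semicircular and free from the $\Pi_i$ (Voiculescu, 1991; Anderson, Guionnet and Zeitouni, 2010, Section 5.4). Explicitly, the expected normalized trace of a word in $W$ and the $\Pi_i$ converges to a sum over the noncrossing pairings of its factors $W$. Each pairing is evaluated by repeatedly replacing an innermost paired $WDW$ by the limiting normalized trace of $D$.

We use the standard Fock space model of these limits. Take the Hilbert space whose orthonormal basis consists of the words $w=(i_t,\dots,i_1)$, $t\ge1$, in the letters $1,\dots,p$. Let $\Pi_i$ project on the words with leading letter $i$, and put
$$
\Omega=p^{-1/2}\sum_i(i),\qquad \mathsf c\,w=p^{-1/2}\sum_i(i,w).
$$
Then
$$
\mathsf c^*\Pi_i\mathsf c=p^{-1}I,\qquad \mathsf c^*\Pi_i\Omega=0,\qquad\langle\Omega,\Pi_i\Omega\rangle=p^{-1}.\tag{A.13}
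$$
These relations give the same pairing rule. So $-W$ may be replaced by $\mathsf c+\mathsf c^*$, and normalized traces by $\langle\Omega,\cdot\,\Omega\rangle$. The limit of $K$ is given by
$$
rK_\infty=(1+\rho^2)I-\rho(\mathsf c+\mathsf c^*).
$$
Approximate $1/\lambda$ uniformly by polynomials on $[1,\kappa]$, and use (A.6). The conditioning in $\pi_d$ is negligible. We find that
$$
\int e\,d\pi_d\to|A_\infty\Omega-K_\infty^{-1}\Omega|^2/\nu,
$$
where $A_\infty\Omega$ is the result of (4.1) with $(S,K)$ replaced by $(\Omega,K_\infty)$.

*Solution of the recursion.* Put $H=r\sum_{t\ge1}(\rho\mathsf c)^{t-1}\Omega$. Then $H=r\Omega+\rho\mathsf cH$ and $\mathsf c^*H=\rho H$. Hence $K_\infty H=\Omega$.

Define the *time* of a word $(i_t,\dots,i_1)$ to be $j_t$, where $j_0=0$ and $j_l$ is the least integer above $j_{l-1}$ congruent to $i_l$ modulo $p$. Let $H_j$ be the projection of $H$ on the words of time at most $j$, and put $\Delta_j=H_j-H_{j-1}$. Then $H_j=0$ for $j\le0$, the vector $\Delta_j$ lies in the range of $\Pi_j$, and
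$$
\Pi_jH_j=\Pi_j(r\Omega+\rho\mathsf cH_{j-1})\qquad(j\ge1).\tag{A.14}
$$

For $j-p\le l\le j-1$ we have $\Pi_lH_{j-1}=\Pi_lH_l$. Summing over these $l$ and using (A.13) and (A.14) gives
$$
\mathsf c^*H_{j-1}=\frac\rho p\sum_{l=j-p}^{j-1}H_{l-1},
$$
and therefore
$$
\Pi_j\mathsf c^*H_{j-1}=\rho\Pi_jH_{j-1}-\frac\rho p\Delta_{j-p}.
$$
Together with (A.14), this yields
$$
r\Pi_j(\Omega-K_\infty H_{j-1})=\Delta_j-\frac{\rho^2}p\Delta_{j-p}.
$$
This is the recursion (4.1), so $A_\infty\Omega=H_k$.

Each word of length $t$ has squared coefficient $r^2\rho^{2(t-1)}p^{-t}$ in $H$. For a uniformly chosen word of that length, the gaps $j_l-j_{l-1}$ are independent and uniform on $\{1,\dots,p\}$. Hence $|H-H_k|^2/\nu$ is the probability in (4.2).

Finally take $k=\lceil p\tau\rceil-1$. Since $k<p\tau$, the cost is at most $\lfloor\tau d\rfloor$ for large $d$. As $p\to\infty$, (4.2) tends to $\psi_\kappa(\tau)$. Theorem 2 gives the reverse inequality. ∎

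## Appendix B. Other Technical Details

### Proof of Proposition 1

Put $m_i=m(X_i,\theta_n^*+n^{-1/2}h)$. Then
$$
y(h):=n^{-1/2}\sum_im_i=(K^{-1/2}S-K^{1/2}h,\ S).
$$
Both criteria in (i) equal $-|y(h)|^2/2$ up to a constant, and $\{|y(0)|^2-|y(h)|^2\}/2=f(h)$. The vector $\sqrt n(\hat\theta_n-\theta_0)$ is $\mathcal N(0,K^{-1})$ and is independent of $S$ and the seed. This gives the risk identity.

For (ii), the following hold uniformly on $|h|\le\log n$:
$$
\max_i|m_i|=O_p(\log n),\qquad n^{-1}\sum_i|m_i|^3=O_p(1),\qquad n^{-1}\sum_im_im_i^T=I+O_p(n^{-1/2}).
$$
Taylor's formula for the logarithm then gives, uniformly on $|\mu|\le\log^2n$,
$$
\sum_i\log(1+n^{-1/2}\mu^Tm_i)=\mu^Ty(h)-\tfrac12|\mu|^2+O_p(n^{-1/2}\log^6n).
$$
The left side is concave in $\mu$, and $|y(h)|=O_p(\log n)$. With probability tending to one, its maximum is therefore attained within distance one of $y(h)$. The maximum equals $|y(h)|^2/2+o_p(n^{-1/3})$, uniformly in $h$. ∎

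### Proof of Corollary 1

After $t$ gradients, the Chebyshev iteration on $[1,\kappa]$ has error at most $2\rho^t(1+\rho^{2t})^{-1}|h^*|$. Each gradient can be approximated as closely as desired, uniformly on $\mathcal K_\kappa$, by $d+1$ evaluations. Hence $e(K)\le4\rho^{2t}$ is attainable with $(d+1)t$ evaluations. This is the upper bound.

By symmetry, $P(U_1+\dots+U_t>\tau)\ge1/2$ for positive integers $t\ge2\tau$. Therefore
$$
\psi_\kappa(\tau)\ge\tfrac12P(M\ge2\tau)\ge\tfrac12\rho^{4\tau}.
$$
Take $\tau=N^*/d$. Since $\log\rho^{-2}\ge4/\sqrt\kappa$, the upper bound gives $\tau\le2+\sqrt\kappa\log(4/\epsilon)$. So the remainder in Theorem 2 is at most $\epsilon$ once $d\ge(\kappa/\epsilon)^C$. Then $\rho^{4\tau}\le4\epsilon$, which is the lower bound. ∎
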